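# Locating the Maximum of a Regression Function When the Covariates Are Measured with Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the location $x_0$ of a nondegenerate interior maximum of a $\beta$-smooth regression function of $d$ variables, $\beta>2$. The covariates have a $(\beta-2)$-smooth density, positive at $x_0$, and are recorded with conditionally unbiased sub-Gaussian errors. The response noise is independent of the covariates. Neither error law is known, and there are no replicates or instruments. One estimator, built from the averages of the $r$ best points, converges at rate $(\log\log n/\log n)^{\beta-1}$ for every response noise. This is the minimax rate for normal noise. The same estimator converges at a polynomial rate when the noise has polynomial mass near a finite upper endpoint, or is ordinary smooth, and we find the minimax exponents in both cases. In the endpoint case the plain best-$r$-points average, with a suitable $r\to\infty$, is minimax rate optimal for $\beta\le3$ and continuous noise. In contrast, for $d\ge2$ and normal measurement error, the regression function itself cannot be estimated at any polynomial rate.

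## 1. Introduction

Let $\theta$ be a smooth function on $Q=[-1,1]^d$ with a single highest point $x_0$. We wish to find $x_0$ from $n$ independent copies of $(W,Y)$, where
$$Y=\theta(X)+\varepsilon,\qquad W=X+U .\tag{1}$$
The noise $\varepsilon$ is independent of $X$. The measurement error satisfies $E(U\mid X,\varepsilon)=0$, but its law may depend on $X$. The distributions of $X$, $U$ and $\varepsilon$ are unknown.

For $U=0$, Changchien [4] proposed to average the design points with the $r$ largest responses. Chen, Huang and Huang [5] obtained rates for this rule with $r$ fixed and $d=1$. They found it fast for uniform noise and slow for normal noise, and argued that it fails for double exponential noise. They left open the case $r\to\infty$, the choice of $r$ and the limit distribution. Meunier et al. [9] treat growing $r$ without noise. With exact covariates one may also smooth the data, which gives polynomial rates; see Müller [10] and Akhavan, Gogolashvili and Tsybakov [1].

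The rule was meant for operating records, in which the settings are seldom known exactly. Measurement error changes the prospects of smoothing entirely. Fan and Truong [7] showed that a regression function can be estimated only at a logarithmic rate when $U$ is normal, even with known variance. For unknown but mutually independent errors, identification of $\theta$ was established by Schennach and Hu [12] and by Gassiat, Le Corff and Lehéricy [8]. The general theory of Capitao-Miniconi, Gassiat and Lehéricy [2] recovers the support of a noisy signal, here the graph of $\theta$, again at a logarithmic rate.

The best-$r$-points average selects observations by $Y$ alone, so the errors $U_i$ of the selected points average out. This immunity of inverse regression is known from dimension reduction (Carroll and Li [3]). We determine how much it yields for the location of a maximum. We find the minimax exponents, in every dimension, for classes containing the three noise laws studied in [5], and we give one estimator that attains them without being told the class. We know of no earlier minimax rate for $x_0$ in model (1). The rates cannot be obtained by first estimating $\theta$, which in this model need not even be identified.

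Section 2 states the results. Section 3 contains three lemmas on the distribution of $\theta(X)$. Section 4 explains the rates informally. Sections 5–7 give the proofs.

## 2. The Main Results

Fix $\beta>2$ and $A,B\ge1$. Write $\|\cdot\|_\beta$ for the Hölder norm of order $\beta$ on $Q$, and $F$ and $\varphi$ for the law and characteristic function of $\varepsilon$. Fourier transforms are $\hat g(t)=\int e^{ity}g(y)\,dy$, and $\|\cdot\|_{L^1}$ is the norm of $L^1(\mathbb R)$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d,\beta,A,B$ and the index $\alpha$ below.

**Condition R.** $X$ has a density $p$ on $Q$, with $\|\theta\|_\beta\le B$ and $\|p\|_{\beta-2}\le B$. The point $x_0$ is at distance at least $1/B$ from the boundary, $p(x_0)\ge1/B$, and $\theta(x)\le\theta(x_0)-|x-x_0|^2/B$ on $Q$.

**Condition U.** $E(e^{t\cdot U}\mid X,\varepsilon)\le e^{B^2|t|^2/2}$ for all $t\in\mathbb R^d$.

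Condition R allows local maxima and flat regions away from $x_0$. One of our bounds uses the following global condition.

**Condition G.** $p$ vanishes within distance $1/B$ of the boundary. At each point of $Q$, the sum of $|\nabla\theta|$ and the smallest singular value of $\nabla^2\theta$ is at least $1/B$.

For the response noise we consider three alternatives.

**Condition E.**

(0) $\operatorname{Re}\varphi(t)\ge1/2$ for $|t|\le1/A$.

(1) $F$ has a finite upper endpoint $w_\varepsilon$, and $P(\varepsilon>w_\varepsilon-y)\ge y^\alpha/A$ for $0<y\le1$. Here $\alpha>0$.

(2) $F$ has a density bounded by $A$. For each $T\ge1$ there is a function $k_T$ with $\|k_T\|_{L^1}\le AT^\alpha$ and $\hat k_T\varphi=1$ on $[-T,T]$. Here $\alpha\ge1$.

**Example 1.** Every law satisfies E(0) for some $A$. The uniform law satisfies E(1) with $\alpha=1$, and Condition E(1) of [5] implies ours with $\alpha=k+1$. The second requirement in E(2) follows from the ordinary smoothness bounds $|(1/\varphi)^{(j)}(t)|\le C(1+|t|)^{\alpha-j}$, $j=0,1$. To see this, take $\hat k_T=\chi(\cdot/T)/\varphi$ with a smooth cutoff $\chi$, and use $\|k\|_{L^1}^2\le C\|\hat k\|_{L^2}\|\hat k'\|_{L^2}$. Thus E(2) holds for the gamma law of shape $\alpha$, and for the double exponential law with $\alpha=2$.

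We now define the estimator. Put $\ell=(\log n)/n$. For an interval $I$ let
$$\mu_0(I)=P(Y\in I),\qquad \mu_1(I)=E[W;Y\in I]=E[X;Y\in I].$$
These measures depend only on $(\theta,p,F)$. Their empirical versions $\mu_{n0},\mu_{n1}$ are determined by the ordered responses and the best-$r$-points averages
$$\hat x_0(r)=\frac1r\sum_{i=1}^rW_{[n-i+1:n]},\qquad 1\le r\le n,$$
where $W_{[i:n]}$ is the concomitant of the $i$th smallest response.

Consider triples $(\tilde\theta,\tilde p,\tilde F)$ in which $(\tilde\theta,\tilde p)$ satisfies Condition R and $\tilde F$ is any law. A tilde marks the quantities belonging to such a triple. Call the triple *admissible* if
$$|\tilde\mu_j(I)-\mu_{nj}(I)|\le C_0\bigl(\sqrt{\ell\,\mu_{n0}(I)}+\ell\bigr)\quad\text{for all intervals } I \text{ and } j=0,1.\tag{2}$$
The constant $C_0=C_0(d,B)$ comes from Lemma 4. Constraints over all intervals are in the spirit of Davies and Kovac [6].

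Choose an admissible triple, satisfying Condition G if possible, and let $\hat x$ be the maximizer of its $\tilde\theta$. If none exists, put $\hat x=0$. Admissibility is a Borel condition, so a universally measurable choice exists, and any such choice will do. The estimator uses $d,\beta,B$ and no information about $F$.

Define
$$\rho_1=\frac{\beta-1}{2\beta+2\alpha+d-2},\qquad
\rho_2=\frac{\beta-1}{2\beta+4\alpha+2d-4},\qquad
\rho_3=\frac{\beta-1}{2\beta+4\alpha+4d-4}.$$

**Theorem 1.** *Assume Conditions R and U, and let $n\ge3$. Then $E|\hat x-x_0|$ is at most*

(a) *$C(\log\log n/\log n)^{\beta-1}$ under E(0);*

(b) *$C\ell^{\rho_1}$ under E(1);*

(c) *$C\ell^{\rho_2}$ under E(2), if Condition G holds and $\beta>2+d/2$;*

(d) *$C\ell^{\rho_3}$ under E(2) alone.*

*If $F$ is known and only triples with $\tilde F=F$ are allowed, the bound in (c) holds under E(2) alone.*

Under E(1) with known $\alpha$, explicit estimators remove the logarithm. Put
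$$s=(\beta-1)/2,\qquad s_1=\min(s,1),\qquad\gamma=\alpha+d/2,$$
so that $\rho_1=s/(2s+\gamma)$. Let $\omega_1,\dots,\omega_{\lceil s\rceil}$ solve the Vandermonde system $\sum_l\omega_ll^{-j}=1_{\{j=0\}}$, where $j$ runs over the integers with $0\le j<s$.

**Theorem 2.** *Assume Conditions R, U and E(1).*

(a) *If $F$ is continuous, then for $1\le r<n$,*
$$E|\hat x_0(r)-x_0|^2\le C\{(r/n)^{2s_1/\gamma}+1/r\}.$$
*In particular, for $\beta\le3$ and $r\asymp n^{2\rho_1}$, we have $E|\hat x_0(r)-x_0|\le Cn^{-\rho_1}$.*

(b) *Suppose in addition that $U$ is independent of $(X,\varepsilon)$, with covariance matrix $\Sigma$. If $r\to\infty$ and $r=o(n^{2s_1/(2s_1+\gamma)})$, then $\sqrt r\,(\hat x_0(r)-x_0)\to N(0,\Sigma)$ in distribution.*

(c) *For every $\beta>2$, take $\lambda=n^{1/(2s+\gamma)}$ and let $\check x$ be the projection onto $Q$ of*
$$\sum_l\omega_l\,\frac{\sum_iW_ie^{l\lambda Y_i}}{\sum_ie^{l\lambda Y_i}}.$$
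*Then $E|\check x-x_0|\le Cn^{-\rho_1}$.*

The estimator in (c) applies Richardson extrapolation to the exponentially weighted average of Pincus [11]. The next theorem shows that none of the exponents can be improved.

**Theorem 3.** *Let $A,B$ be sufficiently large in terms of $d,\beta,\alpha$, and let $n$ be large. Let $U$ be standard normal and independent of $(X,\varepsilon)$, and let $F$ be known. Over the pairs $(\theta,p)$ satisfying Conditions R and G, every estimator of $x_0$ has maximal expected error at least*

(a) *$c(\log\log n/\log n)^{\beta-1}$ if $\varepsilon$ is standard normal;*

(b) *$cn^{-\rho_1}$ if $-\varepsilon$ is gamma of shape $\alpha>0$, or uniform on $[0,1]$ (with $\alpha=1$);*

(c) *$cn^{-\rho_2}$ if $\varepsilon$ is gamma of shape $\alpha\ge1$, or double exponential (with $\alpha=2$).*

(d) *Over all models satisfying Conditions R, U and E(2), the maximal expected error is at least $cn^{-\rho_3}$.*

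**Theorem 4.** *Let $d\ge2$. In the setting of Theorem 3(a)–(c), but with any $F$, including $\varepsilon=0$, every estimator of $\theta$ has maximal expected sup-norm error at least $c(\log\log n/\log n)^\beta$ on $\{|x|\le1/4\}$. This holds with a known design density that is a positive constant on that ball.*

**Remark 1.** The minimax rate is determined up to constants under E(0) and E(1), and up to a logarithmic factor under E(2). Ignorance of $F$ costs nothing in the first two classes. In the third it lowers the exponent from $\rho_2$ to $\rho_3$, and Condition G with $\beta>2+d/2$ restores it.

**Remark 2.** The proof of Theorem 3(d) uses a bounded measurement error whose law depends on $X$. We do not claim that bound for independent normal errors. Nor do we claim that $\hat x$, unlike the estimators of Theorem 2, is easy to compute.

## 3. The Distribution of the Regression Values

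Put $z_0=\theta(x_0)$, $V=z_0-\theta(X)$ and $\sigma=(\beta-2)/2$. Condition R is assumed throughout this section, and sums over $j$ run over integers.

**Lemma 1.** *There are bounded coefficients $a_j\in\mathbb R$ and $b_j\in\mathbb R^d$, with $a_0\ge c$, such that for all $v>0$,*
$$P(V\le v)=v^{d/2}\Bigl\{\sum_{0\le j<\sigma}a_jv^j+O(v^\sigma)\Bigr\},$$
$$E[X-x_0;V\le v]=v^{d/2}\Bigl\{\sum_{1\le j<s}b_jv^j+O(v^s)\Bigr\}.$$
*In particular $P(V<v)\asymp\min(v,1)^{d/2}$.*

*Proof.* It suffices to treat small $v=h^2$, since for $v\ge c$ the remainders absorb everything. Write $x=x_0+htu$ with $|u|=1$ and $t\ge0$. The event $V\le h^2$ forces $t\le\sqrt B$. For bounded $t$,
$$h^{-2}\{z_0-\theta(x)\}=\sum_{2\le k<\beta}h^{k-2}t^kq_k(u)+O(h^{\beta-2}),$$
where $q_k$ is homogeneous of degree $k$ and $q_2(u)\ge1/B$. The left side increases with $t$.

Let $\tau(h,u)$ be the value of $t$ near $q_2(u)^{-1/2}$ at which the sum equals one. By the implicit function theorem it is smooth near $h=0$, and $\tau(-h,-u)=\tau(h,u)$. The event $V\le h^2$ takes the form $t\le\tau(h,u)+O(h^{\beta-2})$.

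Replace $p$ by its Taylor polynomial $p_*$ at $x_0$. The two quantities in the lemma become $h^d\{\Phi_0(h)+O(h^{\beta-2})\}$ and $h^{d+1}\{\Phi_1(h)+O(h^{\beta-2})\}$, where
$$(\Phi_0,\Phi_1)(h)=\int_{|u|=1}\int_0^{\tau(h,u)}(1,tu)\,p_*(x_0+htu)\,t^{d-1}\,dt\,du .$$
The substitution $u\to-u$ shows that $\Phi_0$ is even and $\Phi_1$ is odd. Also $\Phi_0(0)\ge c$. Taylor expansion in $h$ completes the proof. ∎

Integrate both expansions against $\lambda e^{-\lambda v}dv$ and divide. Since $s=\sigma+\frac12$, we obtain for $\lambda\ge1$ that
$$\bar x(\lambda):=\frac{E[Xe^{-\lambda V}]}{Ee^{-\lambda V}}=x_0+\sum_{1\le j<s}c_j\lambda^{-j}+O(\lambda^{-s}).$$
Consequently
$$\sum_l\omega_l\,\bar x(l\lambda)=x_0+O(\lambda^{-s}).\tag{3}$$

Define the measures $m_0=P(\theta(X)\in\cdot)$ and $m_1=E[X;\theta(X)\in\cdot]$, so that $\mu_j=m_j*F$. For a second pair $(\tilde\theta,\tilde p)$ satisfying Condition R, take $\tilde X$ independent of $X$ and put
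$$\nu=m_1*\tilde m_0-m_0*\tilde m_1=E[X-\tilde X;\ \theta(X)+\tilde\theta(\tilde X)\in\cdot\,].$$
This measure is supported in $[z_*-4B,z_*]$, where $z_*=z_0+\tilde z_0$. Its behavior at $z_*$ reveals the distance between the two maximizers. We write $K_\eta(v)=K(v/\eta)$.

**Lemma 2.** *Let $K$ be a complex function that is $C^1$ on $[0,\infty)$, with $|K(u)|+|K'(u)|\le C(1+u)^{-d-s-2}$ there, and suppose that*
$$\int_0^\infty K(u)u^{d-1+j}\,du=1_{\{j=0\}},\qquad0\le j<s.\tag{4}$$
*Then for $0<\eta\le c$,*
$$|x_0-\tilde x_0|\le C\{\eta^s+\eta^{-d}|K_\eta*\nu(z_*)|\}.$$

*Proof.* The function $\theta(x)+\tilde\theta(\tilde x)$ and the density $p(x)\tilde p(\tilde x)$ satisfy Condition R in dimension $2d$, with a larger constant. Put $D=x_0-\tilde x_0$. Lemma 1 gives
$$E[X-\tilde X;V+\tilde V\le v]=v^d\Bigl\{a_0D+\sum_{1\le j<s}c_jv^j+O(v^s+|D|v^\sigma)\Bigr\}.$$
Integration by parts and (4) yield
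$$K_\eta*\nu(z_*)=\eta^d\{d\,a_0D+O(\eta^s+|D|\eta^\sigma)\}.$$
Since $\sigma>0$ and $a_0\ge c$, the last term can be absorbed for small $\eta$. ∎

**Lemma 3.** *Assume Condition G and $\beta>2+d/2$. If $K$ is a fixed Schwartz function on $\mathbb R$ with all moments zero, then $\|K_\eta*m_j\|_{L^1}\le C\eta^{1+d/2}$ for $j=0,1$ and $0<\eta\le1$.*

*Proof.* By the inverse function theorem, the critical points within distance $1/(2B)$ of the support of $p$ are $c$-separated. On that support, $|\nabla\theta|$ is comparable to the distance to the nearest of them.

Split $p$ by a smooth partition of unity. Near each critical point use one piece of diameter $O(\sqrt\eta)$. These pieces have mass $O(\eta^{d/2})$ and contribute $O(\eta^{1+d/2})$. For each dyadic $\varrho\in[\sqrt\eta,1]$, use boundedly many pieces supported in balls of radius $c\varrho$ on which $|\nabla\theta|\asymp\varrho$.

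On such a ball, with center $x_1$, the function $u\mapsto\varrho^{-2}\{\theta(x_1+\varrho u)-\theta(x_1)\}$ has bounded Hölder norm of order $\beta$ and a directional derivative bounded away from zero. Using it as a coordinate, we see that the corresponding piece of $m_j$ has density
$$\varrho^{d-2}f\bigl((z-\theta(x_1))/\varrho^2\bigr),$$
where $f$ has bounded support and bounded Hölder norm of order $\beta-2$. Since the moments of $K$ vanish, this piece contributes at most $C\eta\varrho^d(\eta/\varrho^2)^{\beta-2}$. The sum over $\varrho$ is $O(\eta^{1+d/2})$ because $2(\beta-2)>d$. ∎

## 4. Discussion

The exponents can be read off from one perturbation. Within Condition R we may displace the points in a ball of radius $h$ about $x_0$ by $\delta=h^{\beta-1}$, keeping their regression values. The ball has probability of order $h^d$, and these values lie within $O(h^2)$ of the top.

Under E(1), about $nh^{d+2\alpha}$ responses fall within $h^2$ of the largest possible value. The mean of their concomitants moves by $\delta$. The change is detectable when $n\delta^2h^{d+2\alpha}\ge1$, which gives $\rho_1$.

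For double exponential noise, the largest responses come from the whole design region, which is why the rule in [5] fails. The peak still leaves a trace at the point where the kink of the noise density meets the top of $\theta$. The trace has height $\delta h^{d+2\alpha-2}$ and width $h^2$, against a background of order one. This gives $\rho_2$. If $\theta$ has a plateau and $F$ is unknown, a small ripple in $F$ can imitate the trace. What remains is weaker by a factor $h^d$, which gives $\rho_3$.

For normal noise, about $k=\log n/\log\log n$ moments can be estimated. Polynomials of degree $k$ resolve distances $k^{-2}$ at the end of an interval, so $h\asymp1/k$.

The upper bounds require no estimate of $F$ or of $z_0$. Put $\Delta_j=\mu_j-\tilde\mu_j$. Since $\tilde\mu_1*\tilde m_0=\tilde\mu_0*\tilde m_1$,
$$\nu*F=\Delta_1*\tilde m_0-\Delta_0*\tilde m_1 .\tag{5}$$
This is the cross relation of blind channel identification (Xu et al. [14]); a related identity underlies [8]. It shows that $\nu$ is small when the candidate fits the data. Lemma 2 then applies because the leading term of $\nu$ at its endpoint is proportional to $x_0-\tilde x_0$, however much the two models differ elsewhere.

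## 5. Proof of Theorem 1

We may assume that $n$ is large.

**Lemma 4.** *There is $C_0=C_0(d,B)$ such that, with probability at least $1-C/n$, the true triple is admissible and every admissible triple satisfies*
$$|\Delta_j(I)|\le C\bigl(\sqrt{\ell\mu_0(I)}+\ell\bigr)\quad\text{for all intervals } I \text{ and } j=0,1.\tag{6}$$

*Proof.* Represent $Y_i$ as the quantile transform of a uniform variable $\xi_i$, randomizing at atoms. Apply Bernstein's inequality to $(1,X_i)1\{\xi_i\in J\}$ for the $O(n^2)$ intervals $J$ whose endpoints are multiples of $1/n$. With probability at least $1-C/n$, all the empirical means are within $C(\sqrt{\ell|J|}+\ell)$ of their expectations.

Any interval differs from a grid interval by parts of at most two cells, and on this event each cell holds $O(\log n)$ points. The bound therefore extends to all intervals. In particular $\mu_{n0}(I)+\ell\asymp\mu_0(I)+\ell$.

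Now condition on all $(X_i,\varepsilon_i)$. There are $O(n^2)$ sets $S=\{i:Y_i\in I\}$. By Condition U, with probability at least $1-C/n$ all of them satisfy $|\sum_{i\in S}U_i|\le C\sqrt{|S|\log n}$. This proves (2) for the true triple, and (6) follows by the triangle inequality. ∎

The exceptional event contributes $O(1/n)$ to the risk. It remains to bound $|x_0-\tilde x_0|$ deterministically from (6).

### 5.1. Arbitrary Noise

Let $\chi\ge0$ be smooth, supported in $[-1/A,1/A]$ and equal to one on the middle half of that interval. Work with one coordinate of $\nu$, and define $g$ by $\hat g=\chi\overline{\hat\nu}$. Since $\nu$ has bounded support and variation, $\|g'\|_{L^1}\le C$. Thus (6) gives $\|g*\Delta_j\|_\infty\le C\sqrt\ell$. By (5) and E(0),
$$\int\chi|\hat\nu|^2\le2\operatorname{Re}\int\chi|\hat\nu|^2\varphi=4\pi\operatorname{Re}\,(g*\nu*F)(0)\le C\sqrt\ell .$$

As $\hat\nu$ is Lipschitz, $|\hat\nu(t)|\le C\ell^{1/6}$ for $|t|\le1/(2A)$. The function $\hat\nu$ is entire and bounded by $C$ on the unit disc. The two-constants theorem, in the disc slit along this segment, gives $|\hat\nu|\le C\ell^c$ on the disc of radius $1/2$. By Cauchy's estimates,
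$$\Bigl|\int z^j\,\nu(dz)\Bigr|\le C\,2^jj!\,\ell^c,\qquad j\ge0.\tag{7}$$

We next construct a kernel for Lemma 2 that is a polynomial on the relevant interval. Let $k$ be a large integer and $\eta=k^{-2}$. For $v=8B\sin^2\vartheta\in[0,6B]$ put
$$S(v)=\frac{\sin k\vartheta}{k\sin\vartheta}.$$
Then $S^2$ is a polynomial in $v$ of degree $k-1$. In the variable $u=v/\eta\asymp(k\vartheta)^2$ we have $|S|\le C(1+u)^{-1/2}$ and $S(0)=1$. Moreover, $S$ is an average of cosines of frequency less than $k$, so $|dS/d\vartheta|\le k^2\vartheta$ and $|dS/du|\le C$.

Take a smooth $\chi_1\ge0$ that equals one on $[0,4B]$ and vanishes beyond $6B$. For a fixed integer $N\ge d+s+3$, set
$$w(u)=\chi_1(\eta u)S(\eta u)^{2N}.$$
Uniformly in $k$, we have $w\ge c$ on $[0,c]$ and $|w|+|w'|\le C(1+u)^{1/2-N}$. Increasing $N$ if necessary, the Gram matrix $\bigl(\int_0^\infty w\,u^{d-1+i+j}du\bigr)_{0\le i,j<s}$ is bounded and uniformly positive definite. Hence there is a polynomial $q$ of degree less than $s$, with bounded coefficients, such that $K=wq$ satisfies (4) and the decay bound of Lemma 2.

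On $[z_*-4B,z_*]$ the function $K_\eta(z_*-z)$ is a bounded polynomial of degree at most $Ck$. Its coefficients are therefore at most $C^k$. By (7),
$$|K_\eta*\nu(z_*)|\le(Ck)^{Ck}\ell^c.$$
Take $k=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small. The right side is then at most $\ell^{c/2}$, and Lemma 2 gives $|x_0-\tilde x_0|\le Ck^{-2s}$. This proves (a).

### 5.2. Noise with a Finite Endpoint

Put $y_0=z_0+w_\varepsilon$, let $\lambda\ge1$, and define
$$L_j=\int e^{\lambda(y-y_0)}\mu_j(dy).$$
Independence of $X$ and $\varepsilon$, Lemma 1 and E(1) give
$$L_1/L_0=\bar x(\lambda),\qquad L_0\ge c\lambda^{-\gamma}.\tag{8}$$

The candidate noise may be unbounded, so we truncate it. Put $\tau=\tilde\varepsilon+\tilde z_0-y_0$, so that $\tilde Y-y_0=\tau-\tilde V$, and let
$$(\tilde L_0,\tilde L_1)=E[(1,\tilde X)e^{\lambda(\tau-\tilde V)};\ \tau\le1/\lambda].$$
The truncation involves only $\tilde\varepsilon$. So $\tilde L_1/\tilde L_0$ is the candidate's value of $\bar x(\lambda)$ whenever $\tilde L_0>0$.

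By (6), $P(\tilde V<\tau)=\tilde\mu_0((y_0,\infty))\le C\ell$. For $t>1/\lambda$, Lemma 1 gives
$$E[e^{\lambda(t-\tilde V)};\tilde V\ge t]\le\sum_{i\ge0}e^{-i}P(\tilde V<(i+2)t)\le CP(\tilde V<t).$$
Hence each of the events $\{\tau\le1/\lambda,\ \tilde V<\tau\}$ and $\{\tau>1/\lambda,\ \tilde V\ge\tau\}$ contributes $O(\ell)$ to the expectation of $e^{\lambda(\tau-\tilde V)}$. It follows that
$$\tilde L_j=\int_{y\le y_0}e^{\lambda(y-y_0)}\tilde\mu_j(dy)+O(\ell).$$
By (6) and Jensen's inequality,
$$|L_j-\tilde L_j|\le\int_0^\infty\lambda e^{-\lambda u}|\Delta_j([y_0-u,y_0])|\,du+C\ell\le C(\sqrt{\ell L_0}+\ell).$$

For $\lambda\asymp\ell^{-1/(2s+\gamma)}$ this is at most $C\lambda^{-s}L_0$, by (8). The two values of $\bar x(\lambda)$ then differ by $O(\lambda^{-s})$. Applying (3) to both models proves (b).

### 5.3. Ordinary Smooth Noise

Let $g$ be integrable, with $\hat g$ supported in $[-T,T]$ and $T\ge1$. Put $G=g*k_T$. Then $G*F=g$, and Bernstein's inequality for band-limited functions gives $\|G'\|_{L^1}\le T\|G\|_{L^1}$.

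Cut the line into intervals of length $1/T$ and integrate by parts on each. Since $Y$ has density at most $A$, (6) yields
$$\|g*k_T*\Delta_j\|_\infty\le C\bigl(\sqrt{\ell/T}+\ell\bigr)T^{1+\alpha}\|g\|_{L^1}.\tag{9}$$

Choose $K(u)=\int_1^2\psi(t)e^{-itu}dt$ with $\psi\in C_c^\infty(1,2)$. For integers $m\ge1$,
$$\int_0^\infty K(u)u^{m-1}du=(m-1)!\int\psi(t)(it)^{-m}dt .$$
The powers $t^{-m}$ are linearly independent, so $\psi$ can be chosen to give (4). All moments of $K$ on $\mathbb R$ vanish.

We have $\|K_\eta*\tilde m_j\|_{L^1}\le C\eta^{1+\kappa}$ with $\kappa=0$ in every case. In case (c) the true triple is admissible and satisfies Condition G, so the chosen triple satisfies it too. Lemma 3 then allows $\kappa=d/2$.

With $T=2/\eta$, (5) gives
$$K_\eta*\nu=(K_\eta*\tilde m_0)*k_T*\Delta_1-(K_\eta*\tilde m_1)*k_T*\Delta_0.$$
By (9) and Lemma 2, for $\ell\le\eta\le c$,
$$|x_0-\tilde x_0|\le C\{\eta^s+\sqrt\ell\,\eta^{1/2-\alpha-d+\kappa}\}.\tag{10}$$
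The choice $\eta=\ell^{1/(2s+2\alpha+2d-2\kappa-1)}$ proves (c) and (d).

Finally let $\tilde F=F$, so that $(m_j-\tilde m_j)*F=\Delta_j$. Take instead $K\in C_c^\infty(0,1)$ satisfying (4). Decompose $K_\eta=\sum_{i\ge0}g_i$, with $\hat g_i$ supported in $|t|\le2^i/\eta$ and $\|g_i\|_{L^1}\le C\eta2^{-i(\alpha+2)}$. Summing (9) gives
$$\|K_\eta*(m_j-\tilde m_j)\|_\infty\le C\sqrt\ell\,\eta^{1/2-\alpha}.$$
This bound is symmetric in the two models, so we may suppose that $z_0\ge\tilde z_0$. The function on the left then vanishes beyond $z_0+\eta$. Since
$$\nu=(m_1-\tilde m_1)*\tilde m_0-(m_0-\tilde m_0)*\tilde m_1,$$
only the part of $\tilde m_j$ in $[\tilde z_0-\eta,\tilde z_0]$ enters $K_\eta*\nu(z_*)$. That part has variation $O(\eta^{d/2})$. Thus (10) holds with $\kappa=d/2$. ∎

## 6. Proof of Theorem 2

Let $H$ be the distribution function of $y_0-Y=V+(w_\varepsilon-\varepsilon)$. By Lemma 1 and E(1), $H(t)\ge ct^\gamma$ for $0<t\le1$. Lemma 1 also gives
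$$|E[X-x_0;V<v]|\le C\min(v,1)^{s_1}P(V<v).$$
Averaging over $\varepsilon$, we find that the conditional mean of $X-x_0$ given $y_0-Y<t$ is $O(\min(t,1)^{s_1})$. Its conditional second moment is $O(\min(t,1))$ by Condition R.

Let $t_r=y_0-Y_{n-r:n}$. Given $t_r$, the best $r$ observations, taken in random order, are independent draws from the law given $y_0-Y<t_r$. The variable $H(t_r)$ has the beta distribution with parameters $r+1$ and $n-r$. Hence $E\min(t_r,1)^q=O((r/n)^{q/\gamma})$ for each fixed $q>0$. The average $\bar X_r$ of the selected $X_i$ therefore satisfies
$$E|\bar X_r-x_0|^2\le C\{(r/n)^{2s_1/\gamma}+r^{-1}(r/n)^{1/\gamma}\}.\tag{11}$$

Given all $(X_i,\varepsilon_i)$, the selected $U_i$ are independent and centered, with bounded variances. This proves (a). In (b) the right side of (11) is $o(1/r)$, and the selected $U_i$ are independent copies of $U$. The central limit theorem applies.

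For (c), put $\zeta_i=e^{\lambda(Y_i-y_0)}\in(0,1]$. By (8), $(W_i-\bar x(\lambda))\zeta_i$ has mean zero and second moment at most $CL_0$. By Chebyshev's inequality, $\sum\zeta_i\ge nL_0/2$ outside an event of probability at most $4/(nL_0)$. Off that event, the ratio $\sum W_i\zeta_i/\sum\zeta_i$ estimates $\bar x(\lambda)$ with mean squared error at most
$$C/(nL_0)\le C\lambda^\gamma/n .$$
The same holds at each $l\lambda$. By (3) and the boundedness of $Q$,
$$E|\check x-x_0|^2\le C(\lambda^{-2s}+\lambda^\gamma/n)\le Cn^{-2\rho_1}.\qquad∎$$

## 7. Proofs of Theorems 3 and 4

We use Le Cam's two-point method. Suppose that the laws of one observation under two models have $L^1$ distance, or squared Hellinger distance, at most a sufficiently small multiple of $1/n$. Then every estimator has maximal expected error at least a constant times the distance between the two targets.

Let $g$ denote the standard normal density in the relevant dimension, and $e_i$ the $i$th coordinate vector. Fix a smooth radial density $p^\circ$ that is supported in $|x|\le1/2$ and is a positive constant on $|x|\le1/4$.

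### 7.1. The Logarithmic Bounds

Suppose that $P,P'$ are laws on a ball of radius $\varrho$ about the origin, with the same moments of degree less than $m$. The standard moment comparison (see Wu and Yang [13]) gives
$$\Bigl(\int|g*(P-P')|\Bigr)^2\le\int\frac{\{g*(P-P')\}^2}{g}=\iint e^{x\cdot x'}\,d(P-P')^{\otimes2}\le4\sum_{j\ge m}\frac{\varrho^{2j}}{j!}.\tag{12}$$
For bounded $\varrho$, this is $o(n^{-2})$ when $m$ is a large multiple of $\log n/\log\log n$.

*Proof of Theorem 3(a).* Let $k$ be large and $N=\lfloor k/(8\pi)\rfloor$. Let $X$ be a variable with density $p^\circ$, plus $e_1$ times an independent sum of $N$ independent uniform variables on $[-\pi/k,\pi/k]$. Its density is smooth uniformly in $k$, constant on $|x|\le1/8$, and supported in $|x|\le5/8$. Put
$$\theta_\pm(x)=-|x|^2\pm k^{-\beta}\sin kx_1 .$$
Conditions R and G hold, and the distance between the maximizers is of order $k^{1-\beta}$.

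The characteristic function of $X$ has a zero of order at least $N$ at $lke_1$ for every integer $l\ne0$. Hence $E[q(X)e^{ilkX_1}]=0$ for polynomials $q$ of degree less than $N$. Odd powers of the sine have no constant Fourier term. It follows that $(X,\theta_+(X))$ and $(X,\theta_-(X))$ have the same moments of degree less than $N/2$. Apply (12) in dimension $d+1$, with $k$ a large multiple of $\log n/\log\log n$. ∎

*Proof of Theorem 4.* Take $p=p^\circ$ and a large integer $k$, and let $\vartheta$ be the polar angle of $(x_1,x_2)$. For a nonzero smooth $\chi$ supported in $(1/64,1/16)$, put
$$\theta_\pm(x)=-|x|^2\pm k^{-\beta}\chi(x_1^2+x_2^2)\sin k\vartheta .$$
Conditions R and G hold, and the sup-norm distance on $|x|\le1/4$ is of order $k^{-\beta}$.

Rotation by $\pi/k$ exchanges the two functions, so $Z=\theta_\pm(X)$ has the same law in both models. Given $Z$, the two laws of $X$ are rotations of each other, and both are invariant under rotation by $2\pi/k$. A polynomial of degree less than $k$ has angular frequencies less than $k$. It therefore has the same integral under both laws. Apply (12) conditionally on $Z$; adding $\varepsilon$ to $Z$ cannot increase the $L^1$ distance. ∎

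### 7.2. The Polynomial Bounds with Known Noise

Fix an integer $N>d+2\alpha$.

**Lemma 5.** *There is a smooth function $b$ on $[0,\infty)$, equal to one near $0$ and supported in $[0,1)$, such that*
$$\int_0^1b(v)^mv^{j+d-1}dv=0\qquad\text{for odd } m\le N\text{ and }0\le j\le N.$$

*Proof.* Take a smooth $b_0$ equal to one near $0$ and supported in $[0,1]$, and a nonzero smooth bump $\chi\ge0$. Consider
$$b(v)=b_0(v/\tau)+\sum_i\operatorname{sgn}(t_i)\,a_i\,\chi\bigl((v-v_i)/|t_i|\bigr),$$
with one summand for each equation and with distinct $v_i\in(1/2,1)$. A summand is zero when $t_i=0$.

For small $\tau$ and $t$ the supports are disjoint. The vector of integrals is continuous in $t$ and equals $O(\tau)+\Lambda t+O(|t|^2)$, where $\Lambda$ has entries $a_i^mv_i^{j+d-1}\int\chi^m$. The monomials $a^mv^{j+d-1}$ are linearly independent, so the $(a_i,v_i)$ can be chosen to make $\Lambda$ invertible. For small $\tau$, Brouwer's fixed point theorem gives a zero. ∎

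*Proof of Theorem 3(b) and (c).* Put $\delta=h^{\beta-1}$, $b_h(x)=b(|x|/h)$ and
$$T_\pm(x)=x\pm\delta b_h(x)e_1 .$$
Let $X=T_\pm(X^\circ)$, where $X^\circ$ has density $p^\circ$, and let $\theta_\pm=-|T_\pm^{-1}|^2$.

In the variable $x/h$, the map $T_\pm$ is the identity outside the unit ball, and is within $O(h^{\beta-2})$ of the identity in each $C^k$ norm. So $\theta_\pm+|x|^2$ and $p_\pm-p^\circ$ are respectively $h^\beta$ and $h^{\beta-2}$ times uniformly smooth functions of $x/h$ supported in the unit ball. Conditions R and G follow for small $h$. The maximizers are $\pm\delta e_1$.

Let $f$ be the noise density and $\psi_y(x)=f(y+|x|^2)$. The joint densities are
$$q_\pm(w,y)=\int g(w-T_\pm x)\psi_y(x)p^\circ(x)\,dx,$$
and $Y$ has the same density $f_Y$ in both models. Let $g_*(w)$ be the infimum of $g$ over the unit ball about $w$, and $g^*(w)$ the supremum over that ball of its derivatives of order at most $N+1$. Then $q_\pm\ge g_*f_Y$ and $\int(g^*)^2/g_*<\infty$.

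For a function $\psi$ on $|x|\le h$, consider
$$I(\psi)=\int_{|x|\le h}\int_{-\delta b_h(x)}^{\delta b_h(x)}\partial_1g(w-x-ue_1)\,\psi(x)\,du\,dx .$$
We have $q_--q_+=p^\circ(0)I(\psi_y)$ and $|I(\psi)|\le C\delta g^*\int|\psi|$.

If $\psi$ is smooth, expand the integrand in $(x,u)$ to degree $N-1$. Monomials that are odd in $u$ integrate to zero, and the others do so by Lemma 5. Hence
$$|I(\psi)|\le C\delta h^{d+N}g^*\|\psi\|_{C^N}.$$
For any splitting $\psi_y=\psi_1+\psi_2$ on $|x|\le h$, we conclude that
$$J(y):=\int(\sqrt{q_+}-\sqrt{q_-})^2dw\le\frac{C\delta^2}{f_Y(y)}\Bigl(\int_{|x|\le h}|\psi_1|+h^{d+N}\|\psi_2\|_{C^N}\Bigr)^2 .\tag{13}$$
Write $\bar y=\min(|y|,1)$.

*Case (b).* If $y$ is within $2h^2$ of an endpoint of the support of $f$, take $\psi_1=\psi_y$. Since $f_Y(y)\ge c\int_{|x|\le h}\psi_y$, these $y$ contribute $O(\delta^2h^{d+2\alpha})$ to $\int J$.

For the other $y$ in the support take $\psi_2=\psi_y$. Direct differentiation gives $\|\psi_y\|_{C^N}\le Cf(y)\bar y^{-N/2}$. Integration over $|x|^2\le\bar y/16$ gives $f_Y(y)\ge cf(y)\bar y^{d/2}$. The contribution is at most
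$$C\delta^2h^{2d+2N}\int_{|y|>2h^2}f(y)\bar y^{-N-d/2}dy\le C\delta^2h^{d+2\alpha}.$$
Elsewhere $J=0$. Taking $h^{2\beta+2\alpha+d-2}=c/n$ proves (b).

*Case (c), gamma noise.* Here $J=0$ for $y<-2h^2$. For $y\ge-2h^2$, integration over $1/8\le|x|\le1/4$ gives $f_Y(y)\ge c(1+|y|)^{\alpha-1}e^{-y}$. For $|y|\le2h^2$ take $\psi_1=\psi_y=O(h^{2\alpha-2})$. For $y>2h^2$ take $\psi_2=\psi_y$, whose norm is again at most $Cf(y)\bar y^{-N/2}$. Each range contributes $O(\delta^2h^{2d+4\alpha-2})$.

*Case (c), double exponential noise.* Here $f_Y\ge cf$. For $|y|\le2h^2$ take $\psi_2=f(0)$ and $\psi_1=O(h^2)$. Otherwise take $\psi_2=\psi_y$, whose norm is at most $Cf(y)$. The total is $O(\delta^2h^{2d+6})$, which is the preceding bound with $\alpha=2$.

Taking $h^{2\beta+4\alpha+2d-4}=c/n$ proves (c). ∎

### 7.3. The Cost of Unknown Noise

*Proof of Theorem 3(d).* Given $(X,\varepsilon)$, let $W=\pm d\,e_i$ with probability $(1\pm X\cdot e_i)/(2d)$, for $1\le i\le d$. Then $U$ is bounded and conditionally centered, so Condition U holds. The law of $(W,Y)$ is a linear function of $\mu=(\mu_0,\mu_1)$. Incidentally, with this measurement the two functions in the proof of Theorem 4 give identical data, so $\theta$ is not identified.

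Let $p_1(x)=4^dp^\circ(4x)$ and $p=\frac12p_1+\frac12p_1(\cdot-e_1/2)$. Let $\theta$ be smooth and negative off the origin, with $\theta=-|x|^2$ for $|x|\le1/4$ and $\theta=-1$ for $|x|\ge3/8$. Let $F$ be gamma of shape $\alpha$, with density $f$. Write $D_z$ for the unit mass at $z$, and put $\mathbf a=(1,e_1/2)$. Then
$$m=(m_0,m_1)=m'+\tfrac12\mathbf a\,D_{-1},$$
where $m'$ comes from the first component of $p$.

For the second model, replace $p_1$ in the first component by $p_1(1+2\delta b_h)$, which is a density by Lemma 5. Then move each point by
$$T(x)=x+\frac{\delta b_h(x)}{1+2\delta b_h(x)}\,e_1,$$
and put $\tilde\theta=\theta\circ T^{-1}$. Condition R holds as in Section 7.2, and $|\tilde x_0|\asymp\delta$.

Let $\xi$ be the image of the signed measure $\delta b_hp_1\,dx$ under $x\mapsto-|x|^2$. It is supported in $[-h^2,0]$, has variation $O(\delta h^d)$, and has vanishing moments of orders $0\le j\le N/2$. By radial symmetry, $\tilde m-m=\tilde m'-m'=\mathbf a\,\xi$. Define
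$$\tilde F=F-2F*\xi*D_1 .$$
For small $h$ this is a probability law with density between $f/2$ and $2f$. It satisfies E(2), with $\tilde k_T=k_T*\sum_{i\ge0}(2\xi*D_1)^{*i}$. The change in the noise, acting on the plateau, cancels the change at the peak:
$$\tilde\mu-\mu=\tilde m*\tilde F-m*F=-2\,\tilde m'*\xi*F*D_1 .$$

Let $u$ be the density of this difference. It vanishes for $y<1/2$, while $f_Y\ge cf$ for $y\ge1/2$. Since $|X|\le5/8$, each value of $W$ has conditional probability at least $c$. The squared Hellinger distance is therefore at most $C\int_{1/2}^\infty|u|^2/f$.

For $y\ge2$, Taylor expansion of $f$ and the vanishing moments of $\xi$ give $|u(y)|\le C\delta h^{d+N}f(y)$. For $y\le2$ we use Plancherel's theorem with the bounds
$$|\hat\xi(t)|\le C\delta h^d\min\{1,(h^2|t|)^{N/2}\},\qquad|\widehat{\tilde m'}(t)|\le C(1+|t|)^{-d/2}.$$
The second follows from $|\int\psi(x)e^{-it|x|^2}dx|\le C|t|^{-d/2}\int|\hat\psi|$, because $\int|\hat\psi|$ is unchanged by dilation of $\psi$. Altogether the squared Hellinger distance is at most
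$$C\delta^2h^{2d+2N}+C\delta^2h^{2d}\int\frac{\min\{1,(h^2|t|)^N\}}{(1+|t|)^{d+2\alpha}}\,dt\le C\delta^2h^{4d+4\alpha-2}.$$
Taking $h^{2\beta+4\alpha+4d-4}=c/n$ completes the proof. ∎

## References

[1] Akhavan, A., Gogolashvili, D., and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

[2] Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

[3] Carroll, R. J., and Li, K.-C. (1992). Measurement error regression with unknown link: Dimension reduction and data visualization. *J. Amer. Statist. Assoc.* **87** 1040–1050.

[4] Changchien, G. M. (1990). Optimization of blast furnace burden distribution. In *Proceedings of the 1990 Taipei Symposium in Statistics*, pp. 63–78.

[5] Chen, H., Huang, M.-N. L., and Huang, W.-J. (1996). Estimation of the location of the maximum of a regression function using extreme order statistics. *J. Multivariate Anal.* **57** 191–214.

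[6] Davies, P. L., and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

[7] Fan, J., and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

[8] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

[9] Meunier, L., Legheraba, I., Chevaleyre, Y., and Teytaud, O. (2021). Asymptotic convergence rates for averaging strategies. arXiv:2108.04707.

[10] Müller, H.-G. (1989). Adaptive nonparametric peak estimation. *Ann. Statist.* **17** 1053–1069.

[11] Pincus, M. (1968). A closed form solution of certain programming problems. *Oper. Res.* **16** 690–694.

[12] Schennach, S. M., and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108** 177–186.

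[13] Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

[14] Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.
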